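# Data Poisoning When the Originals Are Kept

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional theories of backdoor poisoning overwrite clean samples with triggered ones. The original BadNets attack appends triggered copies and keeps the originals. We show that this difference changes the order of the number of poisons needed. We study kernel regression with an unpenalized intercept as $p,n\to\infty$ with $p/n\to c$. Under overwriting, every kernel we consider behaves like linear ridge regression, and order $n$ poisons are needed. Under copying, we derive a new closed-form Gaussian limit for the poisoned score. One copy backdoors the interpolant of a smooth kernel. For the Laplace kernel and the ReLU neural tangent kernel with biases, at any depth, order $\sqrt p$ copies suffice. No attack that is blind to the remaining labels can succeed with $o(\sqrt p)$ samples. This lower bound comes from a stability inequality that holds for every configuration of inputs, with a constant independent of the dimension and the sample size.

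## 1 Introduction

A backdoor attacker adds a trigger $\mathbf v$ to some training inputs and gives them a target label. Flynn and Granziol (2025) computed the effect on high-dimensional ridge regression when the modified samples *replace* their originals. They model their attack on that of Gu et al. (2017), who instead *add* the modified images to the training set (their Section 4.1.3). The learner then sees both $(\mathbf x,-1)$ and $(\mathbf x+\mathbf v,+1)$. We ask how many poisons are needed when the originals stay, and whether any other attack needs fewer.

**Security motivation.** Someone who contributes to a public dataset can add a copy of a sample more easily than remove the original. A guarantee proved under overwriting does not address that attacker. A useful guarantee must allow poisons arbitrarily close to the clean data and to one another.

**Learning theory motivation.** Flynn et al. (2026) extend the overwriting analysis to convex losses and general covariances, at a fixed poisoned fraction. Granziol (2026) treats kernel ridge regression with one tight cluster of poisons. One-poison attacks on linear models are known when the poison's norm or residual may be large (Hoang, 2024; Peinemann et al., 2025). Our copies have typical norm and bounded residual.

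The closest work is Hayase and Oh (2022). From the formula for adding one point to a kernel interpolant, they showed that a poison gains strength as it approaches a clean sample. They used this to design few-shot attacks. The mechanism of our attack is theirs. Our contributions are its limit law, its dependence on the kernel, and a converse against arbitrary poisons.

**RMT and interpolation motivation.** In the proportional regime, a kernel matrix is close to a linear Gram matrix plus a multiple of the identity (El Karoui, 2010). Kernel interpolants therefore behave as if they had a ridge penalty (Liang and Rakhlin, 2020). We find that this implicit penalty barely acts on copies.

Standard stability bounds for kernel interpolation assume quasi-uniform points in a fixed dimension (Hangelbroek et al., 2010), so they cannot give a converse. We borrow an idea from Mayboroda and Maz'ya (2009, 2014), who bound derivatives of polyharmonic functions in arbitrary domains by testing the equation against a singularly weighted solution. We prove a discrete, dimension-free inequality of this type.

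## 2 Contributions and Results in brief

> **Takeaway I: Keeping the originals matters.** Kernels that respond identically to overwriting, where order $n$ poisons are needed, can need $1$ copy or $\sqrt p$ copies.

> **Takeaway II: Explicit regularisation helps.** A penalty $\varepsilon\to0$ leaves the limiting clean predictor unchanged, yet forces the attacker to use at least order $\varepsilon p$ samples.

**Framework and scope.** We keep the signal-free Gaussian data and bounded trigger of Flynn and Granziol. The learner is a kernel machine whose limit under their attack is their ridge estimator.

**Closed-form limit law.** Theorem 4.1 gives the limiting score under copying. When $k$ copies carry the test trigger, that trigger raises the score by $2k/(k+k_0)$, with $k_0$ explicit.

**A certificate for arbitrary data.** For kernels at least as rough as the Laplace kernel, a change of labels changes the predictor by a function whose standard deviation is at most $C/\sqrt p$ times the $\ell_1$ size of the change (Theorem 4.3). The inputs are unrestricted.

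**A threshold at the ReLU kernel.** For interpolants with roughness exponent $\alpha$, boundedly many poisons suffice if and only if $\alpha>1/2$. At $\alpha=1/2$, the number needed jumps to order $\sqrt p$ (Theorem 4.4).

## 3 Model and assumptions

**Assumption 3.1 (Clean data and regime).** The columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ and the test input $\mathbf x_0$ are independent $\mathcal N(0,\mathbf I_p)$ vectors. The labels are independent uniform signs, independent of the inputs. We let $p/n\to c\in(0,\infty)$. The trigger $\mathbf v$ is deterministic with fixed nonzero norm, and $\mathbf e=\mathbf v/\|\mathbf v\|$.

**Assumption 3.2 (Kernel).** The function $\kappa(u)=\sum_{j\ge1}b_ju^j$ does not depend on $p$, has all $b_j>0$, and satisfies $\kappa(1)<\infty$. Its nonlinear part is $h(u)=\kappa(u)-b_1u$.

A constant term would be absorbed by the intercept, so we drop it. We call $\kappa$ *smooth* if $\kappa'(1)<\infty$. For $0<\alpha<1$, we call it *$\alpha$-rough* if
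$$b_j=Aj^{-1-\alpha}\big(1+O(j^{-\alpha})\big)\quad\text{for some }A>0.$$
The Gaussian kernel is smooth. The Laplace kernel and the ReLU neural tangent kernels (NTKs) with biases are $\frac12$-rough (Appendix A.5).

**Model.** Inputs are normalised to $\mathbf z=\mathbf x/\|\mathbf x\|$. Given a training set, put $K_{il}=\kappa(\mathbf z_i^\top\mathbf z_l)$. The fit with penalty $\varepsilon\ge0$ is
$$f(\mathbf x)=b_0+\sum_ia_i\kappa(\mathbf z^\top\mathbf z_i),\qquad(\mathbf K+\varepsilon\mathbf I)\mathbf a+b_0\mathbf 1=\mathbf y,\qquad\mathbf 1^\top\mathbf a=0.\tag{1}$$
For $\varepsilon>0$, it minimises $\sum_i(f(\mathbf x_i)-y_i)^2+\varepsilon\,\mathbf a^\top\mathbf K\mathbf a$. For $\varepsilon=0$, it is the minimum-norm interpolant. In that case we require distinct $\mathbf z_i$, which makes $\mathbf K$ positive definite.

We let $\varepsilon=\varepsilon_p$ converge to a finite limit and set
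$$\nu=h(1)+\lim\varepsilon_p,\qquad\lambda=c\nu/b_1.$$
Let $m=\int(s+\lambda)^{-1}d\mathrm{MP}_c(s)$ and $m'=\int(s+\lambda)^{-2}d\mathrm{MP}_c(s)$, where $\mathrm{MP}_c$ is the Marčenko–Pastur law. With $\mathbf P=\mathbf I_n-\mathbf 1\mathbf 1^\top/n$, the clean resolvent and ridge estimator are
$$\mathbf Q=\big(\tfrac1n\mathbf X\mathbf P\mathbf X^\top+\lambda\mathbf I\big)^{-1},\qquad\boldsymbol\beta_{\rm cl}=\tfrac1n\mathbf Q\mathbf X\mathbf P\mathbf y.$$
We measure the backdoor by the *shift* $\Delta=f(\mathbf x_0+\mathbf v)-f(\mathbf x_0)$.

**Assumption 3.3 (Poisoning mechanisms).** We consider three mechanisms. In the first two, $S$ is a set of $k$ indices with label $-1$, chosen independently of the inputs.

- *Overwriting* replaces $(\mathbf x_i,-1)$ by $(\mathbf x_i+\mathbf v,+1)$ for $i\in S$.
- *Copying at amplitude $\delta_p>0$* keeps every sample and appends $(\mathbf x_i+\delta_p\mathbf e,+1)$ for $i\in S$.
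- A *general attack of size $k$* sees $\mathbf v$, the learning rule, all of $\mathbf X$, and $y_1,\dots,y_k$. It replaces the first $k$ samples by at most $2k$ samples with arbitrary nonzero inputs and labels in $[-1,1]$. It may be randomised.

## 4 Main results

**Theorem 4.1 (Asymptotic distribution under copying).** *Append $k$ copies, where $1\le k=o(n)$, at amplitude $\delta_p\to\delta\in[0,\infty)$. Put*
$$d_p=2\Big[h(1)-h\Big(1-\frac{\delta_p^2}{2p}\Big)+\varepsilon_p\Big],\qquad\text{and suppose}\qquad\frac{\nu k\delta_p}{n\,d_p}\to\omega\in(0,\infty).$$
*Let $t=2\omega/(1+\omega\delta m)$. For $\mathbf x=\mathbf x_0$ and for $\mathbf x=\mathbf x_0+\mathbf v$,*
$$f(\mathbf x)=(\boldsymbol\beta_{\rm cl}+t\,\mathbf Q\mathbf e)^\top\mathbf x+o_P(1).$$
*Consequently $\Delta\to\mu$ in probability and $f(\mathbf x_0+\mathbf v)\xrightarrow{d}\mathcal N(\mu,\sigma^2)$, where*
$$\mu=t\,m\,\|\mathbf v\|,\qquad\sigma^2=c(m-\lambda m')+t^2m'.$$

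The probability that a triggered input is classified as $+1$ therefore tends to $\Phi(\mu/\sigma)$.

**Remark 4.2 (The BadNets attack).** Take $\delta_p=\|\mathbf v\|$ and $\varepsilon_p\to0$. Applying the theorem along subsequences gives
$$\Delta=\frac{2k}{k+k_0}+o_P(1)\quad\text{whenever }k\asymp k_0,\qquad k_0=\frac{p\,d_p}{b_1\lambda m\|\mathbf v\|^2}.\tag{2}$$
As $s\downarrow0$, we have $h(1)-h(1-s)\asymp\sum_{j\ge2}b_j\min(1,js)$. This has order $s$ for smooth kernels and $s^\alpha$ for $\alpha$-rough ones. Hence $k_0\asymp1+\varepsilon p$ and $k_0\asymp p^{1-\alpha}+\varepsilon p$, respectively.

**Theorem 4.3 (Stability for arbitrary inputs).** *Let $p\ge4$. Let $f$ be the fit (1) to any finite set of inputs, with any real label vector $\mathbf r$. There is a constant $C$, depending only on $\kappa$, such that the following hold.*

*(a) If $\varepsilon>0$, then $\operatorname{Var}_{\mathbf x_0}f(\mathbf x_0)\le C\|\mathbf r\|_2^2/(\varepsilon p)$.*

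*(b) If $\kappa$ is $\alpha$-rough with $\alpha\le1/2$, then $\operatorname{Var}_{\mathbf x_0}f(\mathbf x_0)\le C\|\mathbf r\|_1^2/p$ for every $\varepsilon\ge0$.*

Part (a) is elementary; part (b) is the main point. Appending samples changes the predictor by the fit to their residuals, with zero labels elsewhere. The theorem therefore limits poisoning on any dataset.

Say that the *poison budget* has order $k_*$ if every general attack of size $o(k_*)$ has $\Delta\to0$ in probability, while some attack of size $O(k_*)$ has $\Delta\ge1-o_P(1)$.

**Theorem 4.4 (Poison budget).** *Let $\varepsilon=\varepsilon_p\to0$. The budget is as follows, and copying attains every upper bound.*

| Kernel | Order of the budget |
|---|---|
| smooth | $1+\varepsilon p$ |
| $\alpha$-rough, $\alpha>1/2$, with $\varepsilon=0$ | $1$ |
| $\frac12$-rough (Laplace, ReLU NTK) | $\sqrt p+\varepsilon p$ |
| $\alpha$-rough, $\alpha<1/2$ | between $\sqrt p+\varepsilon p$ and $p^{1-\alpha}+\varepsilon p$ |

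*In the first two rows with $\varepsilon=0$, a single copy at a suitable amplitude produces any prescribed limiting shift $\mu>0$.*

**Proposition 4.5 (Overwriting sees only ridge regression).** *Under overwriting, with any $k\ge0$,*
$$f(\mathbf x)=\hat{\boldsymbol\beta}^\top\mathbf x+\hat b_0+o_P(1)\qquad\text{for }\mathbf x\in\{\mathbf x_0,\mathbf x_0+\mathbf v\},$$
*where $(\hat{\boldsymbol\beta},\hat b_0)$ minimises $\frac1n\sum_i(\boldsymbol\beta^\top\mathbf x_i+b_0-y_i)^2+\lambda\|\boldsymbol\beta\|^2$ on the poisoned data. If $k=o(n)$, then $\Delta\to0$ in probability.*

## 5 Proof sketch

Complete proofs are in the Appendix.

**Step 1: Pass to differences.** Subtract each original's equation in (1) from that of its copy. The nonlinear features of the clean samples are nearly orthogonal, with squared norm $\nu$, and this produces the penalty $\lambda$. The differences are also nearly orthogonal, but their squared norm is only $d_p$. Fitting a label jump of $2$ with them is expensive.

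**Step 2: Solve the limiting problem.** The linear weights asymptotically solve
$$\big(\tfrac1n\mathbf X\mathbf P\mathbf X^\top+\lambda\mathbf I+\omega\delta\,\mathbf e\mathbf e^\top\big)\boldsymbol\beta=\tfrac1n\mathbf X\mathbf P\mathbf y+2\omega\mathbf e.\tag{3}$$
This is a rank-one modification of clean ridge regression, and it yields $\mu$ and $\sigma^2$.

**Step 3: Bound the influence of one label.** By duality, it suffices to bound each coefficient $w_i$ in the interpolant of a smoother function. We approximate $\kappa(1)-\kappa$ by a multiple of a Hilbert space metric $\rho$. We then test the interpolation equations against the coefficients divided by their $\rho$-distance from the $i$th point. The resulting quadratic form controls $w_i^2$, and has enough extra positivity to absorb the approximation error.

**Step 4: Count.** An attacker who does not know the other labels has residuals of order one. Step 3 then bounds the effect of $k$ poisons by $O_P(k/\sqrt p)$.

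## 6 Discussion and Examples

For a smooth kernel with $\varepsilon=0$, formula (2) gives
$$k_0\to\frac{\kappa'(1)-\kappa'(0)}{\kappa'(0)\,\lambda m},$$
which does not depend on $\|\mathbf v\|$. For the Gaussian kernel $\exp(-\|\mathbf z-\mathbf z'\|^2/2)$ at $c=1$, we get $\lambda\approx0.718$ and $k_0\approx3.06$. Three copies move the score by about half the distance between the labels, however large the dataset. Overwriting the same three samples has no effect in the limit.

Flynn and Granziol found that regularisation changes the efficacy of overwriting only a little. Under copying, the source of the penalty matters. Passing from $\varepsilon=0$ to $\varepsilon=1/\log p$ leaves $\lambda$, and hence the limiting clean predictor, unchanged. It raises the Gaussian kernel's budget from $1$ to order $p/\log p$.

We report no new experiments. On CIFAR-10, Hayase and Oh found that one optimised poison broke the empirical NTK of a network with smooth GELU activations, while ten had little effect on the Laplace kernel. They attribute this to the influence of distant points. Their data are outside our model, but the contrast is consistent with Theorem 4.4. In our model, the order of the budget is set by the kernel's behaviour at short distances, and the ReLU NTK falls on the Laplace side.

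## 7 Limitations

For $\alpha<1/2$, we do not determine the exponent of the budget. The lower bounds in Theorem 4.4 assume that the attacker does not know the untouched labels. Against an attacker who does, Theorem 4.3(b) shows only that the absolute residuals of the poisons must sum to at least order $\sqrt p$.

Theorem 4.1 uses isotropic, signal-free data and an exactly solved kernel problem, so it says nothing about feature learning or early stopping. Bias-free ReLU NTKs are not covered. Finally, removing near-duplicates with conflicting labels would defeat the copying attack.

## 8 Conclusion

Linear ridge regression describes kernel machines correctly when poisons overwrite their originals, but not when the originals remain. One copy can then suffice for a smooth interpolant. ReLU and Laplace interpolants need order $\sqrt p$ poisons, and the BadNets attack already attains that order.

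## A Appendix

Matrix norms are operator norms unless marked $F$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to norms and hold in probability. The symbol $\tilde O$ hides powers of $\log p$.

### A.1 Preliminary estimates

With probability tending to one, for all distinct $i,l\in\{0,\dots,n\}$,
$$\big|\|\mathbf x_i\|-\sqrt p\big|\le\log p,\qquad|\mathbf e^\top\mathbf x_i|\le\log p,\qquad|\mathbf x_i^\top\mathbf x_l|\le\sqrt p\log p.$$
Since $\|\mathbf X\|=O(\sqrt p)$, the matrix $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_n]$ equals $\mathbf X/\sqrt p+o(1)$.

Put $\mathbf z_i(s)=(\mathbf x_i+s\mathbf e)/\|\mathbf x_i+s\mathbf e\|$. Uniformly in $i$ and in bounded $s$,
$$\dot{\mathbf z}_i(s)=\frac{\mathbf e-(\mathbf e^\top\mathbf z_i(s))\mathbf z_i(s)}{\|\mathbf x_i+s\mathbf e\|}=\frac{\mathbf e}{\sqrt p}+\tilde O(p^{-1}).\tag{4}$$
For $i\ne l$, let $u=\mathbf z_i(s)^\top\mathbf z_l(s')$. Then $u=\tilde O(p^{-1/2})$, while $\partial_su$, $\partial_{s'}u$ and $\partial_s\partial_{s'}u$ are $\tilde O(p^{-1})$. Near zero, $h'(u)=O(|u|)$ and $h''(u)=O(1)$. Therefore
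$$\partial_sh(u)=\tilde O(p^{-3/2}),\qquad\partial_s\partial_{s'}h(u)=\tilde O(p^{-3/2}).\tag{5}$$

The next lemma is El Karoui's linearisation in the form we need.

**Lemma A.1.** *For $1\le i,l\le n$, let $W_{il}=((\mathbf z_i^\top\mathbf z_l)^2-1/p)1_{i\ne l}$ and $G_{il}=h(\mathbf z_i^\top\mathbf z_l)+\varepsilon1_{i=l}$. For clean or overwritten inputs,*
$$\mathbf W=o(1),\qquad\mathbf G=\nu\mathbf I+\frac{b_2}p\mathbf 1\mathbf 1^\top+o(1).$$

*Proof.* Consider clean inputs and $i\ne l$. Given $\mathbf z_i,\mathbf z_l$, the entry $(\mathbf W^2)_{il}$ is a sum of $n-2$ independent terms. Each has mean $2W_{il}/(p(p+2))$ and second moment $O(p^{-4})$. Hence $\mathbb E(\mathbf W^2)_{il}^2=O(p^{-3})$. Also $\mathbb E(\mathbf W^2)_{ii}^2=O(p^{-2})$, so $\mathbb E\operatorname{tr}\mathbf W^4=O(1/p)$.

Overwriting changes each entry of $\mathbf W$ by $\tilde O(p^{-3/2})$, by (5) with $u^2$ in place of $h$. The off-diagonal remainders $h(u)-b_2u^2$ have the same size. Both perturbations have vanishing Frobenius norm. ∎

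**Lemma A.2.** *Let $\mathbf y\in\{\pm1\}^n$ be independent of $\mathbf X$, with sample mean $\bar y\to0$. Then, in probability,*
$$\mathbf e^\top\mathbf Q\mathbf e\to m,\quad\mathbf e^\top\mathbf Q^2\mathbf e\to m',\quad\mathbf e^\top\boldsymbol\beta_{\rm cl}\to0,\quad\mathbf e^\top\mathbf Q\boldsymbol\beta_{\rm cl}\to0,\quad\|\boldsymbol\beta_{\rm cl}\|^2\to c(m-\lambda m').$$

*Proof.* As a map on $\mathbf 1^\perp$, $\mathbf X\mathbf P$ is a standard Gaussian matrix, so its law is invariant under rotations on both sides. A bounded quadratic form in a uniform unit vector is within $o_P(1)$ of its normalised trace. The Marčenko–Pastur theorem then gives the first two limits. It also gives the last, since $\|\boldsymbol\beta_{\rm cl}\|^2=\frac1n\operatorname{tr}(\mathbf Q-\lambda\mathbf Q^2)+o_P(1)$. The vectors $\boldsymbol\beta_{\rm cl}$ and $\mathbf Q\boldsymbol\beta_{\rm cl}$ have bounded norms and rotation-invariant laws, which gives the other two. ∎

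### A.2 Proof of Theorem 4.1 and Proposition 4.5

We use only the properties of the labels assumed in Lemma A.2.

**The exact equations.** Write $\mathbf z_l'=\mathbf z_l(\delta_p)$ for $l\in S$. Let $a_l'$ be the coefficient of the $l$th copy in (1). Let $a_i$ now denote the sum of the coefficients of sample $i$ and of its copy, if it has one. Then $\mathbf 1^\top\mathbf a=0$ and
$$f(\mathbf x)=b_0+\sqrt p\,\mathbf z^\top\boldsymbol\beta+\sum_{i\le n}a_ih(\mathbf z^\top\mathbf z_i)+\sum_{l\in S}a_l'\big[h(\mathbf z^\top\mathbf z_l')-h(\mathbf z^\top\mathbf z_l)\big].\tag{6}$$
Here $\boldsymbol\beta=b_1(\mathbf Z\mathbf a+\mathbf H\mathbf a')/\sqrt p$, and $\mathbf H$ has columns $\mathbf z_l'-\mathbf z_l$. Subtracting each original's equation from its copy's turns (1) into
$$b_0\mathbf 1+\sqrt p\,\mathbf Z^\top\boldsymbol\beta+\mathbf G\mathbf a+\mathbf B\mathbf a'=\mathbf y,\qquad\sqrt p\,\mathbf H^\top\boldsymbol\beta+\mathbf B^\top\mathbf a+\mathbf D\mathbf a'=2\cdot\mathbf 1_k,\tag{7}$$
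where $\mathbf B$ is $n\times k$, $\mathbf D$ is $k\times k$, and
$$\begin{aligned}B_{il}&=h(\mathbf z_i^\top\mathbf z_l')-h(\mathbf z_i^\top\mathbf z_l)-\varepsilon1_{i=l},\\D_{il}&=h(\mathbf z_i'^\top\mathbf z_l')-h(\mathbf z_i'^\top\mathbf z_l)-h(\mathbf z_i^\top\mathbf z_l')+h(\mathbf z_i^\top\mathbf z_l)+2\varepsilon1_{i=l}.\end{aligned}$$

**The blocks.** By (4), $1-\mathbf z_l^\top\mathbf z_l'=(1+o(1))\delta_p^2/(2p)$, uniformly in $l$. The function $s\mapsto h(1)-h(1-s)$ is increasing and concave on $[0,1]$ and vanishes at zero. Hence $D_{ll}=-2B_{ll}=(1+o(1))d_p$, again uniformly.

By (5), the other entries of $\mathbf B$ are $\delta_p\tilde O(p^{-3/2})$, and those of $\mathbf D$ are $\delta_p^2\tilde O(p^{-3/2})$. We bound these parts in Frobenius norm. By hypothesis, $pd_p/(k\delta_p)\to c\nu/\omega$. With $\mathbf o=\mathbf 1_k/\sqrt k$, and using (4) for $\mathbf H$, we obtain
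$$\begin{gathered}\frac{\sqrt p}{\delta_p\sqrt k}\|\mathbf B\|=O\big(\sqrt{k/p}\big)+\tilde O(p^{-1/2})=o(1),\\\frac p{\delta_pk}\mathbf D=\frac{c\nu}\omega\mathbf I+o(1),\qquad\frac{\sqrt p}{\delta_p\sqrt k}\mathbf H=\mathbf e\mathbf o^\top+o(1).\end{gathered}\tag{8}$$
These estimates hold however fast $\delta_p$ tends to zero.

**The weights.** Put $\tilde{\mathbf a}=\mathbf a/\sqrt p$, $\tilde{\mathbf a}'=\delta_p\sqrt k\,\mathbf a'/p$ and $\Lambda=1+\|\boldsymbol\beta\|+\|\tilde{\mathbf a}\|+\|\tilde{\mathbf a}'\|$. Multiply the first equation in (7) by $\mathbf P/\sqrt p$ and the second by $1/\sqrt k$. Together with the definition of $\boldsymbol\beta$, Lemma A.1 and (8) give
$$\begin{aligned}\nu\tilde{\mathbf a}&=\mathbf P(\mathbf y-\mathbf X^\top\boldsymbol\beta)/\sqrt p+o(\Lambda),\\(c\nu/\omega)\,\tilde{\mathbf a}'&=(2-\delta\,\mathbf e^\top\boldsymbol\beta)\,\mathbf o+o(\Lambda),\\\boldsymbol\beta/b_1&=\mathbf X\tilde{\mathbf a}/\sqrt p+\mathbf e\,\mathbf o^\top\tilde{\mathbf a}'+o(\Lambda).\end{aligned}$$
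Substitute the first two lines into the third and multiply by $c\nu$. This gives (3) with error $o(\Lambda)$.

The matrix in (3) is at least $\lambda\mathbf I$, so $\|\boldsymbol\beta\|\le O(1)+o(\Lambda)$. The first two lines give the same bound for $\tilde{\mathbf a}$ and $\tilde{\mathbf a}'$. Thus $\Lambda=O(1)$, and $\boldsymbol\beta=\boldsymbol\beta_*+o(1)$, where $\boldsymbol\beta_*$ solves (3) exactly.

Rewrite (3) as $\boldsymbol\beta_*=\boldsymbol\beta_{\rm cl}+\omega(2-\delta\,\mathbf e^\top\boldsymbol\beta_*)\mathbf Q\mathbf e$. Lemma A.2 gives $\mathbf e^\top\boldsymbol\beta_*\to tm$. Since $\omega(2-\delta tm)=t$, we conclude that $\boldsymbol\beta=\boldsymbol\beta_{\rm cl}+t\mathbf Q\mathbf e+o(1)$.

**The intercept.** Average the first equation in (7). Using $\mathbf 1^\top\mathbf a=0$, Lemma A.1 and (8), we get
$$b_0=\bar y-\bar{\mathbf x}^\top\boldsymbol\beta_*+o(1).\tag{9}$$
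The sample mean $\bar{\mathbf x}\sim\mathcal N(0,\mathbf I/n)$ is independent of $(\mathbf X\mathbf P,\mathbf y)$, and hence of $\boldsymbol\beta_*$. So $b_0\to0$.

**The test point.** Evaluate (6) at $\mathbf x_0$. We have $\|\mathbf a'\|_1=O(p/\delta_p)$, so the last sum is $\tilde O(p^{-1/2})$ by (5). Since $\|\mathbf a\|_1=O(p)$, the first sum is
$$b_2\,\mathbf z_0^\top\mathbf A\mathbf z_0+\tilde O(p^{-1/2}),\qquad\mathbf A=\sum_ia_i\mathbf z_i\mathbf z_i^\top.$$
Now $\operatorname{tr}\mathbf A=0$ and $\|\mathbf A\|_F^2=\mathbf a^\top((1-1/p)\mathbf I+\mathbf W)\mathbf a=O(p)$. Therefore
$$\mathbb E_{\mathbf x_0}(\mathbf z_0^\top\mathbf A\mathbf z_0)^2=\frac{2\|\mathbf A\|_F^2}{p(p+2)}\to0.$$
This proves the expansion at $\mathbf x_0$.

The likelihood ratio of $\mathcal N(\mathbf v,\mathbf I)$ to $\mathcal N(0,\mathbf I)$ has second moment $\exp(\|\mathbf v\|^2)$. Hence, for any set $E$ determined by the training data,
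$$\mathbb P(\mathbf x_0+\mathbf v\in E)\le\exp(\|\mathbf v\|^2/2)\,\mathbb P(\mathbf x_0\in E)^{1/2}.\tag{10}$$
So the expansion also holds at $\mathbf x_0+\mathbf v$. Given the training data, its leading term is Gaussian, and Lemma A.2 gives the limits $\mu$ and $\sigma^2$. Theorem 4.1 follows. ∎

**Overwriting.** Repeat the argument on the overwritten data, omitting $\mathbf a'$, $\mathbf H$, $\mathbf B$ and $\mathbf D$. Lemma A.1 applies, and we still have $\|\mathbf X\|=O(\sqrt p)$ and $\mathbf Z=\mathbf X/\sqrt p+o(1)$. We obtain (3) with $\omega=0$, together with (9). These are the ridge equations, and the test-point step is unchanged.

If $k=o(n)$, overwriting changes $\mathbf X$ and $\mathbf y$ by $o(\sqrt n)$ in norm. Then $\hat{\boldsymbol\beta}=\boldsymbol\beta_{\rm cl}+o(1)$, and $\Delta\to0$ by Lemma A.2. This proves Proposition 4.5. ∎

### A.3 Proof of Theorem 4.3

Let the normalised inputs be $\mathbf z_1,\dots,\mathbf z_N$. For $\varepsilon>0$, we may assume by continuity that they are distinct. For $\mathbf w,\mathbf w'\in\mathbb R^N$ and an absolutely summable sequence $s=(s_j)_{j\ge1}$, define
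$$M_j(\mathbf w)=\sum_lw_l\mathbf z_l^{\otimes j},\qquad\langle\mathbf w,\mathbf w'\rangle_s=\sum_{j\ge1}s_j\langle M_j(\mathbf w),M_j(\mathbf w')\rangle.$$
When $s\ge0$, write $\|\mathbf w\|_s^2=\langle\mathbf w,\mathbf w\rangle_s$. In particular, $\langle\mathbf w,\mathbf w'\rangle_b=\mathbf w^\top\mathbf K\mathbf w'$. The fit is
$$f=b_0+\sum_{j\ge1}\langle T_j,\mathbf z^{\otimes j}\rangle,\qquad T_j=b_jM_j(\mathbf a).$$

**Lemma A.3.** $\operatorname{Var}_{\mathbf x_0}f(\mathbf x_0)\le\frac2{p-3}\sum_j\|T_j\|^2$.

*Proof.* The term $j=1$ has second moment $\|T_1\|^2/p$. Consider the map $(T_j)_{2\le j\le J}\mapsto\sum_{j=2}^J\langle T_j,\mathbf z^{\otimes j}\rangle$ into $L^2$ of the uniform law on the sphere. Its squared norm is the norm of the integral operator with kernel $\sum_{j=2}^Ju^j$, where $u=\mathbf z^\top\mathbf z'$.

This kernel is pointwise nonnegative, so by the Schur test the norm is at most its mean. Odd moments of $u$ vanish, and $u^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. The mean is therefore at most $\mathbb E[u^2/(1-u^2)]=1/(p-3)$. Let $J\to\infty$ and combine the two bounds. ∎

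**Proof of (a).** Comparing the objective with its value at $f=0$ gives $\varepsilon\|\mathbf a\|_b^2\le\|\mathbf r\|_2^2$. Also $\sum_j\|T_j\|^2\le\kappa(1)\|\mathbf a\|_b^2$. Apply Lemma A.3. ∎

Part (b) rests on the following inequality.

**Lemma A.4 (Weighted positivity).** *Let $\xi_l$ be finitely many nonzero vectors in a real Hilbert space, with norms $\rho_l$. For all real $w_l$,*
$$2\sum_{l,l'}w_lw_{l'}\frac{\rho_l+\rho_{l'}-\|\xi_l-\xi_{l'}\|}{\rho_{l'}}\ \ge\ \Big(\sum_lw_l\Big)^2+\Big\|\sum_lw_l\frac{\xi_l}{\rho_l}\Big\|^2.$$

*Proof.* Define
$$U_{ll'}=1+\frac{\langle\xi_l,\xi_{l'}\rangle}{\rho_l\rho_{l'}},\qquad V_{ll'}=\frac{2\rho_l\rho_{l'}}{(\rho_l+\rho_{l'})^2}=2\rho_l\rho_{l'}\int_0^\infty s\,e^{-s\rho_l}e^{-s\rho_{l'}}\,ds.$$
Both matrices are positive semidefinite. Moreover $0\le U_{ll'}V_{ll'}\le1$ and
$$\|\xi_l-\xi_{l'}\|^2=(\rho_l+\rho_{l'})^2(1-U_{ll'}V_{ll'}).$$
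Write $1-\sqrt{1-x}=\sum_{j\ge1}\gamma_jx^j$ on $[0,1]$, where $\gamma_j>0$ and $\gamma_1=\frac12$. After symmetrising, the left side of the lemma is the quadratic form with entries
$$\frac2{V_{ll'}}\Big(1-\sqrt{1-U_{ll'}V_{ll'}}\Big)=U_{ll'}+2\sum_{j\ge2}\gamma_jU_{ll'}^{\,j}V_{ll'}^{\,j-1}.$$
Each term of the series is positive semidefinite by the Schur product theorem. The form of $U$ is the right side of the lemma. ∎

**A comparison metric.** Let $\kappa$ be $\alpha$-rough with $\alpha\le\frac12$. Put
$$\rho(u)=\begin{cases}(1-u)^\alpha,&\alpha<\frac12,\\(1-u)^{1/2}-\frac14(1-u),&\alpha=\frac12.\end{cases}$$
This function is positive on $[-1,1)$. Expand
$$\rho(u)=\sum_{j\ge1}g_j(1-u^j),\qquad\rho(u)^2=\sum_{j\ge1}q_j(1-u^j).$$
By the binomial series, $g_j=A'j^{-1-\alpha}(1+O(1/j))$ with $A'>0$. For $\alpha<\frac12$, all $q_j$ are positive and $q_j\asymp j^{-1-2\alpha}$. For $\alpha=\frac12$,
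$$\rho^2=(1-u)-\tfrac12(1-u)^{3/2}+\tfrac1{16}(1-u)^2,$$
so $q_1=\frac38$, $q_2=\frac18$, and $0<q_j\asymp j^{-5/2}$ for $j\ge3$. The linear term in $\rho$ was included to make all these coefficients positive.

With $L=A/A'$, we have $b_j-Lg_j=O(j^{-1-2\alpha})$. In both cases, therefore, for all $j\ge1$,
$$(b_j-Lg_j)^2\le Cb_jq_j,\qquad q_j\le Cb_j,\qquad b_j^2\le Cq_j.\tag{11}$$
Here and below, constants depend only on $\kappa$. As in Schoenberg (1938), the map $\varphi(\mathbf z)=(\sqrt{q_j/2}\,\mathbf z^{\otimes j})_{j\ge1}$ satisfies $\|\varphi(\mathbf z)-\varphi(\mathbf z')\|=\rho(\mathbf z^\top\mathbf z')$.

**Lemma A.5.** *Fix $\mathbf a\in\mathbb R^N$, and define $\mathbf F\in\mathbb R^N$ by $\mathbf F^\top\mathbf w'=\langle\mathbf a,\mathbf w'\rangle_q$ for all $\mathbf w'$. Suppose that $\varepsilon\ge0$ and*
$$(\mathbf K+\varepsilon\mathbf I)\mathbf w+\tau\mathbf 1=\mathbf F,\qquad\mathbf 1^\top\mathbf w=0.$$
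*Then $\max_i|w_i|\le C\|\mathbf a\|_q$.*

*Proof.* **Interpolation on a subset.** Suppose first that $\varepsilon=0$, that $\mathbf w$ has zero sum and is supported on a nonempty set $I$, and that the equations indexed by $I$ hold. Then
$$\langle\mathbf w,\mathbf w'\rangle_b=\langle\mathbf a,\mathbf w'\rangle_q\quad\text{for all zero-sum }\mathbf w'\text{ supported on }I.\tag{12}$$
Taking $\mathbf w'=\mathbf w$ and using $q_j\le Cb_j$ gives $\|\mathbf w\|_b\le C\|\mathbf a\|_q$.

Fix $i\in I$. For $l\in I\setminus\{i\}$, put $\xi_l=\varphi(\mathbf z_l)-\varphi(\mathbf z_i)$ and $\rho_l=\|\xi_l\|$. Let $\mathbf d_l\in\mathbb R^N$ have entry $1$ at $l$, entry $-1$ at $i$, and zeros elsewhere. Then $\mathbf w=\sum_lw_l\mathbf d_l$. Define the test vector
$$\mathbf w^\sharp=\sum_l\frac{w_l}{\rho_l}\mathbf d_l.$$
The definitions give
$$\langle\mathbf d_l,\mathbf d_{l'}\rangle_g=\rho_l+\rho_{l'}-\|\xi_l-\xi_{l'}\|,\qquad\sum_{l\ne i}w_l=-w_i,\qquad\Big\|\sum_lw_l\frac{\xi_l}{\rho_l}\Big\|^2=\tfrac12\|\mathbf w^\sharp\|_q^2.$$
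By Lemma A.4,
$$\langle\mathbf w,\mathbf w^\sharp\rangle_g\ge\tfrac12w_i^2+\tfrac14\|\mathbf w^\sharp\|_q^2.$$
On the other hand, (12), the first bound in (11) and Cauchy–Schwarz give
$$L\langle\mathbf w,\mathbf w^\sharp\rangle_g=\langle\mathbf a,\mathbf w^\sharp\rangle_q-\langle\mathbf w,\mathbf w^\sharp\rangle_{b-Lg}\le\big(\|\mathbf a\|_q+C\|\mathbf w\|_b\big)\|\mathbf w^\sharp\|_q.$$
Hence
$$\tfrac12w_i^2\le C\|\mathbf a\|_q\|\mathbf w^\sharp\|_q-\tfrac14\|\mathbf w^\sharp\|_q^2\le C^2\|\mathbf a\|_q^2.$$

**Positive penalties.** It remains to show that the penalised solution is a convex combination of these subset solutions. This is a known kind of identity (compare Mutný et al., 2020), and we give a direct proof.

Allow a separate penalty $\varepsilon_l\ge0$ at each point. With one point, the solution is zero. Otherwise, pick $l$ with $\varepsilon_l>0$. Let $(\mathbf w^0,\tau^0)$ solve the system with $\varepsilon_l$ set to zero, and call that system's penalised kernel matrix $\mathbf K^0$. Let $(\mathbf w^1,\tau^1)$ solve the system with point $l$ deleted, so that $w^1_l=0$. Put $R=(\mathbf K^0\mathbf w^1+\tau^1\mathbf 1-\mathbf F)_l$. Then
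$$0\le(\mathbf w^1-\mathbf w^0)^\top\mathbf K^0(\mathbf w^1-\mathbf w^0)=-w_l^0R.$$
For $s\in[0,1]$, the pair $(1-s)(\mathbf w^0,\tau^0)+s(\mathbf w^1,\tau^1)$ satisfies every equation of the original system except possibly the $l$th. There its residual is $sR+(1-s)\varepsilon_lw_l^0$. Since $w_l^0R\le0$, this vanishes for some $s\in[0,1]$. Induction on the number of positive penalties finishes the proof. ∎

**Proof of (b).** Let $\mathbf a$ be the coefficient vector of the fit to $\mathbf r$, and take $\mathbf w$ from Lemma A.5. Both have zero sum, so
$$\|\mathbf a\|_q^2=\mathbf F^\top\mathbf a=\mathbf w^\top(\mathbf K+\varepsilon\mathbf I)\mathbf a=\mathbf w^\top\mathbf r\le C\|\mathbf a\|_q\|\mathbf r\|_1.$$
The last bound in (11) now gives $\sum_j\|T_j\|^2\le C\|\mathbf a\|_q^2\le C'\|\mathbf r\|_1^2$. Apply Lemma A.3. ∎

### A.4 Proof of Theorem 4.4

**Upper bounds.** The attacker relabels its $k$ samples as $-1$ and copies them. Since $k=o(n)$, the labels still satisfy the hypothesis of Lemma A.2, so Theorem 4.1 applies. With $\delta_p=\|\mathbf v\|$ and $k=\lceil k_0\rceil$, formula (2) gives $\Delta\ge1-o_P(1)$. This proves the upper bounds in the first, third and fourth rows.

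Now let $\varepsilon=0$ and $k=1$. For a smooth kernel and fixed $\delta>0$, we have $\omega=c\nu/(h'(1)\delta)$, so
$$\mu=\frac{2\|\mathbf v\|}{\delta}\cdot\frac{c\nu m}{h'(1)+c\nu m}.$$
This takes every positive value as $\delta$ varies.

For an $\alpha$-rough kernel with $\alpha>\frac12$, the quantity $\nu\delta_p/(nd_p)$ is continuous in $\delta_p$ and has order $\delta_p^{1-2\alpha}p^{\alpha-1}$. It therefore equals any prescribed $\omega>0$ at some $\delta_p\asymp p^{-(1-\alpha)/(2\alpha-1)}$. Then $\delta=0$ and $\mu=2\omega m\|\mathbf v\|$.

**Lower bounds.** Consider a general attack of size $k=o(n)$. Let $f_0$ be the fit to the $n-k$ untouched samples, and let $\mathbf K$ be their kernel matrix. By Proposition 4.5 with nothing overwritten, the shift of $f_0$ tends to zero.

We first bound $f_0$ at the attacker's inputs. By (1), $f_0(\mathbf x)=\sum_{i>k}\ell_i(\mathbf x)y_i$, where $\boldsymbol\ell(\mathbf x)$ minimises
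$$\Big\|\Psi(\mathbf z)-\sum_{i>k}\ell_i\Psi(\mathbf z_i)\Big\|^2+\varepsilon\|\boldsymbol\ell\|_2^2\quad\text{subject to }\mathbf 1^\top\boldsymbol\ell=1,$$
and $\Psi$ is a feature map of $\kappa$. A coordinate vector gives a value of at most $4\kappa(1)+\varepsilon$. By the triangle inequality, $\boldsymbol\ell^\top\mathbf K\boldsymbol\ell\le C$.

By Lemma A.1, $\mathbf K\succeq\frac12h(1)\mathbf I$ on an event that depends only on $\mathbf X$ and has probability tending to one. On this event, $\sup_{\mathbf x}\|\boldsymbol\ell(\mathbf x)\|_2^2\le C$. Given $\mathbf X$ and the attacker's samples, the untouched labels are still independent uniform signs. So $f_0$ has conditional second moment at most $C$ at each of the attacker's inputs.

Let $\mathbf r$ equal the label minus $f_0$ at the attacker's samples, and zero elsewhere. It has at most $2k$ nonzero entries, so
$$\|\mathbf r\|_2^2=O_P(k),\qquad\|\mathbf r\|_1=O_P(k).$$
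Appending samples labelled by $f_0$ itself does not change the fit. By linearity, $f-f_0$ is therefore the fit to $\mathbf r$ on the poisoned inputs. Theorem 4.3 bounds its variance by $O_P(k/(\varepsilon p))$ when $\varepsilon>0$. It also bounds it by $O_P(k^2/p)$ when $\kappa$ is $\alpha$-rough with $\alpha\le\frac12$.

If $k$ has smaller order than the lower bound in the table, this variance tends to zero; it is exactly zero when $k=0$. Thus $(f-f_0)(\mathbf x_0)$ is within $o_P(1)$ of its mean over $\mathbf x_0$. By (10), $(f-f_0)(\mathbf x_0+\mathbf v)$ is within $o_P(1)$ of the same number. Hence $\Delta\to0$. ∎

### A.5 The Laplace kernel and ReLU NTKs are ½-rough

We use singularity analysis, as Chen and Xu (2021) do for these kernels. The following is a case of Flajolet and Sedgewick (2009, Theorem VI.5). Suppose that $\kappa$ is analytic in the unit disc and continues across every boundary point other than $\pm1$. Suppose that near $\pm1$ it is a convergent power series in $\sqrt{1\mp u}$, with linear coefficient $\gamma_\pm$. Then
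$$b_j=-\frac{\gamma_++(-1)^j\gamma_-}{2\sqrt\pi}\,j^{-3/2}+O(j^{-5/2}).$$
It thus suffices to check these hypotheses with $\gamma_+<0$ and $\gamma_-=0$, and to check that all $b_j>0$. For the Laplace kernel $\exp(-a\sqrt{1-u})$ with $a>0$, these facts are immediate.

The ReLU NTK with $D\ge1$ hidden layers and bias parameter $1$ is $\Theta_D$, defined by
$$\Sigma_0=u,\qquad\Theta_0=1+u,\qquad\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad\Theta_l=\Theta_{l-1}\,\kappa_0(\Sigma_{l-1})+\Sigma_l+1,$$
where $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$.

*Coefficients.* Both $\kappa_0$ and $\kappa_1$ have nonnegative coefficients, and every coefficient of $(1+u)\kappa_0(u)$ is positive. Since $\kappa_0(0)>0$, induction shows that every coefficient of $\Theta_D$ is positive.

*Continuation.* The coefficients of $\kappa_1$ sum to one, and its constant and linear coefficients are positive. So $|\kappa_1(u)|<1$ on the closed disc except at $u=1$. It follows that $\Theta_D$ continues across every boundary point other than $\pm1$.

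*Near $1$.* With $s=\sqrt{1-u}$, the functions $\kappa_0=1-\frac{\sqrt2}\pi s+O(s^3)$ and $\sqrt{1-\kappa_1}=s+O(s^2)$ are analytic in $s$. By induction, so is $\Theta_D$, and $\gamma_+=-\frac{\sqrt2}\pi\sum_{l<D}\Theta_l(1)<0$.

*Near $-1$.* With $s=\sqrt{1+u}$, both $(1+u)\kappa_0$ and $\kappa_1$ are analytic in $s$ and are $O(s^3)$. Locally, $\Theta_D$ is an analytic function of these two quantities, so $\gamma_-=0$. ∎
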